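# Finite-time consensus with positive diagonals takes O(n) steps whenever it is possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear iterations are needed to reach exact consensus on a fixed directed graph, when every update matrix must be stochastic, have a positive diagonal, and be consistent with the graph. We show that $O(n)$ iterations suffice on every graph with $n$ nodes on which the task is possible, and that the consensus value can be any prescribed average with positive weights. This order is optimal in the worst case. For $n\ge3$, the graphs concerned are exactly the strongly connected graphs that contain a cycle of even length and are not themselves a cycle. The matrices are designed with knowledge of the whole graph, and no uniform lower bound is imposed on their diagonal entries.

## I. Introduction

In a consensus algorithm, agents placed on the nodes of a graph repeatedly replace their values by convex combinations of the values available to them [1], [2]. Agreement is usually reached only in the limit, but suitable time-varying weights can make it exact after finitely many steps. This has been studied for arbitrary real weights [3], [4] and for column-stochastic matrices [5], and such sequences serve as subroutines in decentralized optimization [6]. Exact computation is also possible when agents store past values [7], which we do not allow here.

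If agents may discard their own values, gathering the information at one node and distributing the result takes $O(n)$ steps on any strongly connected graph [3], [8]. Much of the consensus literature, however, requires positive self-weights. Hendrickx, Shi and Johansson [8] showed that this changes the problem. They proved that $n(n-1)/2$ steps suffice when the graph has a bidirectional spanning tree. For general directed graphs they obtained three necessary conditions and a feasible example with four nodes, and left the general case open. To our knowledge, theirs is the closest published work.

In this paper, we show that their necessary conditions guarantee average consensus in a *linear* number of steps. Positive self-weights thus either make finite-time consensus impossible, or leave the worst-case order of its duration unchanged.

Feasibility has a short proof, which lowers the rank of the matrix product by one every $O(n)$ steps. The difficulty lies in the linear bound. On some graphs each step lowers the rank by at most one, so a constant fraction of all steps must produce an exact cancellation, although a value may need about $n$ steps to cross the graph.

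We use a theorem of Bessy, Thomassé and Viennot on trees in strongly connected graphs [9], and adapt a routing argument of Yu and LaValle [10]. Our use of the implicit function theorem is in the spirit of the nilpotent-Jacobian method [11]. The link between even cycles and singular matrices is classical, see [12], [13].

We now fix the model. The graph $\mathcal G=(V,E)$ is directed, with $V=\{1,\dots,n\}$ and no loops or parallel edges. Paths and cycles are directed and simple, and two opposite edges form a cycle of length two. A matrix is *admissible* if it is nonnegative, has a positive diagonal, and satisfies $A_{ij}=0$ whenever $i\ne j$ and $(j,i)\notin E$. A prime denotes transposition. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 1.** A sequence $(A_1,\dots,A_T)$ of stochastic admissible matrices *achieves consensus with weights $\pi$* if $A_T\cdots A_1=\mathbf 1\pi'$. Average consensus is the case $\pi=\mathbf 1/n$.

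Section II states the result and proves a quadratic bound. Sections III and IV develop tools for steering the kernel of a product. Section V removes a constant fraction of the rank in linear time, and Section VI removes the rest. Section VII lists open questions.

## II. Main result

**Theorem 1.** *There is an absolute constant $c$ such that, for every graph $\mathcal G$ with $n\ge3$ nodes, the following are equivalent.*

1. *Some finite sequence of stochastic admissible matrices achieves consensus on $\mathcal G$.*
2. *$\mathcal G$ is strongly connected, contains a cycle of even length, and is not itself a cycle.*
3. *For every positive vector $\pi$ with $\mathbf 1'\pi=1$, a sequence of at most $cn$ stochastic admissible matrices achieves consensus with weights $\pi$.*

Clearly 3 implies 1, and Propositions 1–3 of [8] state that 1 implies 2. Before proving that 2 implies 3, we show that the order is optimal.

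**Proposition 1.** *Suppose that a set of $\tau\ge 1$ nodes meets every even cycle. Then any sequence achieving consensus has length at least $(n-1)/\tau$.*

*Proof.* Delete the corresponding rows and columns of an admissible matrix. Every nonzero term of the remaining determinant comes from a permutation whose cycles are odd, so this determinant is positive. Each factor thus has corank at most $\tau$, whereas the product has corank $n-1$. ∎

For example, a cycle to which one reversed edge is added satisfies condition 2 and needs at least $n-1$ steps.

From now on, $\mathcal G$ satisfies condition 2. Every cycle $C$ then has an *ear*: a path from a node $u\in C$ to a node $v\in C$, or a cycle if $u=v$, whose edges and inner nodes are not on $C$. The union consists of a *trunk*, which is the path of $C$ from $v$ to $u$, and two *branches* from $u$ to $v$. The trunk is a single node if $u=v$. At least one branch has an inner node.

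We fix a longest cycle $C_1$, of length $\ell$, and an ear of it starting at $u$. The trunk and the ear form a cycle $C_2$, of length $g\le\ell$. Since $C_1$ is longest, the successor $u^+$ of $u$ on $C_1$ is not on $C_2$.

A standard rescaling lets us ignore stochasticity and the weights $\pi$.

**Lemma 1.** *If a product of $T$ admissible matrices has rank one, then consensus with any positive weights $\pi$ summing to one can be achieved in $T$ steps.*

*Proof.* The product is nonnegative with a positive diagonal, so $A_T\cdots A_1=ab'$ with $a,b>0$. Let $d_0=(\pi_i/b_i)_i$, $d_t=A_td_{t-1}$ and $D_t=\operatorname{diag}(d_t)$. The matrices $D_t^{-1}A_tD_{t-1}$ are admissible and stochastic. Since $d_T=a$, their product is $\mathbf 1\pi'$. ∎

The next lemma is a directed variant of [10, Theorem 8].

**Lemma 2.** *Let $S_1,S_2\subseteq V$ have the same size. Unlabeled tokens can be brought from $S_1$ to $S_2$ in $3n$ rounds, where in each round some tokens each cross one edge, arriving at distinct unoccupied nodes.*

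*Proof.* Take a nonnegative integer flow whose net outflow is the indicator of $S_1$ minus that of $S_2$, with minimal sum over the edges. By duality for minimum-cost flows, some integer function $\varphi$ increases by at most 1 along every edge, and by exactly 1 along edges with positive flow. By strong connectivity we may assume $0\le\varphi<n$.

For $j=|S_1|,\dots,1$, let $s_j$ be a remaining node of $S_1$ with least $\varphi$. No remaining flow enters $s_j$, since following it backward would lead to a remaining node of $S_1$ with smaller $\varphi$. Follow the flow from $s_j$ to the first remaining node $t_j$ of $S_2$, possibly $s_j$ itself. Remove this path $P_j$ from the flow, $s_j$ from $S_1$, and $t_j$ from $S_2$.

Let token $j$ start at $s_j$ and enter each later node $z$ of $P_j$ in round $\varphi(z)+2j$. If $z$ lies on $P_i$ and $P_j$ with $i<j$, then $z\ne t_i$ and $z\ne s_j$ by construction. Token $i$ therefore leaves $z$ in round $\varphi(z)+2i+1$, before token $j$ enters it. ∎

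**Lemma 3.** *If a product of admissible matrices has rank $m$, it can be brought to rank one by $O(mn)$ further admissible factors on the left.*

*Proof.* If $m\ge2$, the image contains a vector $x$ with entries of both signs. It suffices to annihilate $x$ with $O(n)$ admissible matrices. We first use *copy steps*, in which each node keeps its value or takes that of one in-neighbor.

Let $c_1,\dots,c_e$ be an even cycle, numbered so that $c_1$ has an in-neighbor $z\ne c_e$. By Lemma 2, we can give $z$ and $c_e$ values of opposite signs. Whenever this holds and $z\notin\{c_1,\dots,c_{j-1}\}$, any sign pattern can be written on $c_1,\dots,c_j$ in $j$ steps. At step $t$, node $c_1$ copies $z$ or $c_e$, while $c_2,\dots,c_t$ copy their predecessors.

If $z$ is off the cycle, we write alternating signs on the whole cycle. Otherwise $z=c_j$ with $2\le j<e$. We then write alternating signs on $c_1,\dots,c_j$ and let them circulate on the cycle formed by these nodes, so that $c_j$ shows both signs within any three steps. By letting $c_{j+1},\dots,c_e$ copy their predecessors at suitable steps, we fill them with alternating signs. We next stop the circulation when $c_j$ and $c_e$ have opposite signs, and rewrite $c_1,\dots,c_j$ so that the signs alternate around the even cycle.

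Let $p(i)$ be the predecessor of $i$ on this cycle or, for other nodes, on a shortest path from the cycle to $i$. Let every $i$ copy $p(i)$ for $n$ steps. The resulting vector satisfies $y_iy_{p(i)}<0$ for all $i$. These inequalities persist when $\varepsilon I$ is added to every copy matrix, for small $\varepsilon>0$. Finally, $y$ is annihilated by the admissible matrix whose nonzero entries are $A_{ii}=1/|y_i|$ and $A_{i,p(i)}=1/|y_{p(i)}|$. ∎

Lemmas 1 and 3 prove Theorem 1 with $O(n^2)$ steps. The rest of the paper reduces this to $O(n)$.

## III. Kernels and moves

If $A$ is invertible, then $\ker(MA)=A^{-1}\ker M$. We therefore call *move* any limit of inverses of invertible admissible matrices. Moves act by left multiplication on $n\times k$ matrices $Y$. We say that node $i$ *holds* the row $y_i$, and write $Y_S$ for the rows held by $S\subseteq V$. We use two kinds of moves.

- A *sweep* along an acyclic edge set $F$, with weights $\alpha_i,\beta_{ij}\ge0$, produces the rows
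$$z_i=\alpha_iy_i-\sum_{(j,i)\in F}\beta_{ij}z_j .$$
When all $\alpha_i>0$, it is the inverse of the admissible matrix $\operatorname{diag}(\alpha)^{-1}(I+\beta)$. Sweeps can scale or erase rows, and can carry a row along a path of any length.
- A *rotation* of a cycle gives each of its nodes the row of its successor. It is the limit of $(P+\varepsilon I)^{-1}$, where the permutation matrix $P$ makes each node of the cycle copy its predecessor.

Sweeps and rotations acting on disjoint sets of nodes combine into one move.

A row can be *shifted* along an edge to a node holding zero in two sweeps, by copying and then erasing it. This changes its sign. Suppose now that some nodes of a cycle $C$ are marked, and that their successors on $C$ are unmarked and hold zero. If we rotate $C$ and shift the marked rows back, these rows are negated, and every other nonzero row on $C$ retreats by one node. We call this a *flip* of $C$.

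Moves are only limits, while rank is not preserved by approximation. The following notion handles this.

**Definition 2.** A set of products of $T$ admissible matrices, all of corank $k$, is *flexible* if it has the following property, as well as the same property for images. For every member $M$ and all $k$-dimensional subspaces $K_\nu\to\ker M$, there are members $M_\nu\to M$ with $\ker M_\nu=K_\nu$ for large $\nu$.

Let $\mathcal F(k,T)$ be the union of these flexible sets, which is itself flexible. Let $\mathcal K(k,T)$ be the closure of the set of its kernels. Both grow with $T$, since $I$ is admissible.

Call a subspace *generic* if all maximal minors of a basis matrix are nonzero. Generic subspaces are dense, so a nonempty $\mathcal F(k,T)$ has a member with generic kernel and a member with generic image.

We also use a continuity fact. If $M_\nu\to M$ with constant rank, and $K_\nu\to K$ with $K_\nu\subseteq\operatorname{Im}M_\nu$, then the preimages $M_\nu^{-1}K_\nu$ tend to $M^{-1}K$. Indeed, every limit point lies in $M^{-1}K$ and has the same dimension.

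**Lemma 4.**

*(a) If the columns of $Y$ form a basis of an element of $\mathcal K(k,T)$, and $t$ moves turn $Y$ into a matrix of rank $k$, then that matrix spans an element of $\mathcal K(k,T+t)$.*

*(b) If $M\in\mathcal F(j,T_1)$, $K\in\mathcal K(k,T_2)$ and $K\subseteq\operatorname{Im}M$, then $M^{-1}K\in\mathcal K(j+k,T_1+T_2)$.*

*(c) A singular admissible matrix whose nonzero off-diagonal entries correspond to the edges of one even cycle is a limit of members of $\mathcal F(1,1)$. In particular, $\mathcal F(1,1)\ne\emptyset$.*

*Proof.* (a) If $R$ is an invertible product of $t$ admissible matrices, the set of all $MR$ with $M\in\mathcal F(k,T)$ is flexible, and its kernels are the spaces $R^{-1}\ker M$. The claim follows by taking limits.

(b) Consider all products $M_2M_1$ with $M_1\in\mathcal F(j,T_1)$, $M_2\in\mathcal F(k,T_2)$ and $\ker M_2\subseteq\operatorname{Im}M_1$. They have corank $j+k$. We show that they form a flexible set.

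Let $K_\nu\to\ker(M_2M_1)$, and write $K_\nu=G_\nu\ker(M_2M_1)$ with $G_\nu\to I$. Choose $M_{1,\nu}\to M_1$ with kernel $G_\nu\ker M_1$. The spaces $M_{1,\nu}K_\nu$ have dimension $k$ and tend to $\ker M_2$, so they are the kernels of some $M_{2,\nu}\to M_2$. Then $M_{2,\nu}M_{1,\nu}$ belongs to our set and has kernel $K_\nu$. For images, transpose the argument: the condition $\ker M_2\subseteq\operatorname{Im}M_1$ is equivalent to $\ker M_1'\subseteq\operatorname{Im}M_2'$.

Now take $M_{2,\nu}\in\mathcal F(k,T_2)$ whose kernels tend to $K$. Adding to these kernels a fixed complement of $K$ in $\operatorname{Im}M$ gives subspaces tending to $\operatorname{Im}M$. They are the images of some $M_{1,\nu}\to M$ in $\mathcal F(j,T_1)$, and $\ker(M_{2,\nu}M_{1,\nu})\to M^{-1}K$.

(c) Call a matrix *good* if it has corank one and its left and right null vectors have no zero entry. Equivalently, it is singular and all its cofactors are nonzero. The good admissible matrices form a flexible set, because scaling columns or rows moves the null vectors freely.

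The block of the given matrix on the even cycle is good. Suppose we have a good admissible block on a set $U\ne V$. There is a path or cycle that leaves $U$, visits at least one new node, and returns to $U$. Give its edges a small weight $\varepsilon$, and its new nodes their given diagonal entries. The Schur complement on $U$ differs from the old block by $O(\varepsilon)$. Since the cofactors are nonzero, a small change in one diagonal entry makes it singular again, and hence good. Its null vectors extend to the new nodes with nonzero entries, so the enlarged block is good. Repeat until $U=V$. ∎

Call $S\subseteq V$ *$(k,T)$-free* if $|S|\ge k$ and every $k$-dimensional subspace supported on $S$ belongs to $\mathcal K(k,T)$. A subspace of codimension $j$ contains such a subspace as soon as $|S|\ge j+k$. Lemma 4(b) thus gives the following rule.

**Composition rule.** *If $\mathcal F(j,T_1)\ne\emptyset$ and some set of at least $j+k$ nodes is $(k,T_2)$-free, then $\mathcal F(j+k,T_1+T_2)\ne\emptyset$.*

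## IV. Filters

We now produce large free sets. A *bi-tree* $B$ is the union of an in-tree and an out-tree that share only their root $r$. Choose a set $X^-$ of $k\ge1$ *sources* in the in-tree and a set $X^+$ of $s\ge1$ *targets* in the out-tree, all different from $r$. The *duration* $N$ is $k$ plus the largest number of targets on a path of $B$.

Give the sources the distinct values $\lambda_i\in\{2,4,\dots,2^k\}$. Let $\mu_i=2^{-e}$ if $i$ is the $e$-th target on the path from $r$ to $i$. Set $\lambda_i=0$ and $\mu_i=0$ elsewhere, and define
$$\omega(z)=\sum_{t=0}^{N-1}\omega_tz^t=\prod_{e=2}^{N}(z-2^e).$$
All $\omega_t$ are nonzero.

Consider the following recursion, in which only the sources initially hold nonzero rows. In round $t=0,1,\dots$, the in-tree is updated from the leaves to the root by
$$y_i\leftarrow\lambda_iy_i+\sum_{(j,i)\in B}y_j. \tag{1}$$
Let $\sigma_t$ be the row obtained at the root. For $t<N$, the out-tree is then updated from the root to the leaves by
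$$y_r\leftarrow\omega_t\sigma_t,\qquad y_i\leftarrow\mu_iy_i+\beta_{it}\,y_{p(i)}. \tag{2}$$
Here $p(i)$ is the parent of $i$. The weights $\beta_{it}>0$ are free parameters at the targets, and equal 1 elsewhere.

**Lemma 5.**

*(a) We have $\sigma_t=\sum_{j\in X^-}\lambda_j^t\xi_j$, where $(\xi_j)$ is a fixed invertible linear transform of the initial rows of the sources. The rows of the sources after any round are also such a transform.*

*(b) Suppose that $\sigma_t$ has this form, with rows $\xi_j$ spanning $\mathbb R^\kappa$. The map from $\beta$ to the $s\times\kappa$ matrix of final target rows vanishes at $\beta=\mathbf 1$, and its derivative there is surjective.*

*Proof.* (a) The initial row $y_i$ contributes $\lambda_iy_i/\prod_j(1-\lambda_jz)$ to $\sum_t\sigma_tz^t$, where $j$ runs over the sources on the path from $i$ to $r$. Partial fractions give the formula, with a triangular transform having a nonzero diagonal. Each round acts on the sources by a triangular matrix with diagonal $(\lambda_i)$.

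(b) Let $\beta=\mathbf 1$. By partial fractions again, the final row of a target is a linear combination of the rows
$$\sum_{t<N}\mu_i^{N-1-t}\omega_t\lambda_j^t\,\xi_j=\mu_i^{N-1}\omega(\lambda_j/\mu_i)\,\xi_j=0,\qquad i\in X^+,\ j\in X^-.$$

The derivative of the final row of $i$ with respect to $\beta_{it}$ is $\mu_i^{N-1-t}$ times the row of $p(i)$ in round $t$. The successive rows of $p(i)$ are a unitriangular transform of $(\omega_t\sigma_t)_{t<N}$. They span $\mathbb R^\kappa$, because $N\ge k$ and the $\lambda_j$ are distinct. The row of $i$ depends only on weights along the path from $r$ to $i$. The Jacobian is therefore block triangular with surjective diagonal blocks. ∎

The coefficients $\omega_t$ have both signs, so we need flips to implement (2).

**Definition 3.** A *filter* is a bi-tree $B$ with sources and targets, together with a cycle $C$ such that:

- each of $X^-$ and $X^+$ is contained in $C$ or disjoint from it;
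- exactly one of $\{r\}$ and $X^+$ is contained in $C$;
- no edge of $C$ joins two nodes of $X^-\cup X^+\cup\{r\}$.

Its *scratch nodes* are the nodes, other than sources and targets, that lie in $B$ or can be reached from $B$ by at most $N$ edges of $C$.

**Lemma 6.**

*(a) Let $\mathcal F(k,T)\ne\emptyset$. Consider one or more filters, each with $k$ sources and duration at most $N$, whose node sets $B\cup C$ are disjoint. Then the set of all their targets is $(k,T+O(N))$-free.*

*(b) Let $S$ be $(k,T)$-free. If some filter has $k$ sources, $s$ targets and at most $n-|S|-s$ scratch nodes, then some set of $|S|+s$ nodes is $(k,T+O(n))$-free.*

*Proof.* We first implement the recursion on one filter, assuming that its targets and scratch nodes hold zero. Call a row *external* if its initial node is not a source, a target or a scratch node. Record the row of each node of $B$ with the sign $(-1)^e$, where $e$ is its distance to $r$ in $B$. In these coordinates, sweeps along $B$ add instead of subtracting.

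In each round, perform (1) by a sweep, and erase the rows of $B$ outside $X^-\cup X^+\cup\{r\}$. Scale the root by $|\omega_t|$, and possibly flip $C$, marking those sources, targets and root that lie on it. Then perform the rest of (2) by a sweep, and erase the rows of $B$ outside $X^-\cup X^+$.

There are at most $N$ flips, so no external row ever enters $B$. Together with the third condition of Definition 3, this makes every flip legitimate. By the first condition, the sources hold the rows prescribed by (1) up to a common sign. The targets hold those prescribed by (2) up to a common sign $\epsilon$, provided that the root supplies $\epsilon\,\omega_t\sigma_t$. By the second condition, a flip changes the sign of the root relative to $\epsilon$. We can thus meet this proviso by flipping exactly when needed, on a schedule independent of $\beta$.

Apply Lemma 5 with $Y_{X^-}=I$. The final target rows cover a neighborhood of zero as $\beta$ varies, and a last scaling makes them arbitrary. By linearity, for every $s\times k$ matrix $\Gamma$ there are $O(N)$ moves with the following effect:

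- the targets receive $\Gamma Y_{X^-}$;
- the rows of the sources undergo a fixed invertible transformation;
- the external rows end at fixed distinct nodes outside $B$;
- all other rows end at zero.

For (a), start from a generic kernel and erase all rows except those of the sources. In each filter $Y_{X^-}$ is invertible. Run the filters in parallel to write arbitrary rows on the targets, erase the sources, and apply Lemma 4(a).

For (b), Lemma 2 and shifts show that every set of size $|S|$ is $(k,T+6n)$-free. Choose one that contains the sources and avoids the targets and scratch nodes, and run the filter. On a fixed set of $|S|+s$ nodes, we obtain every matrix whose rows at the sources are independent. Such matrices span a dense set of the subspaces supported there, and the sets $\mathcal K$ are closed. ∎

**Lemma 7.** *A filter with $k$ sources and $s$ targets exists*

*(a) with at most $\ell$ scratch nodes, if $n\ge30\ell$ and $k,s\le n/10$;*

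*(b) with at most $g$ scratch nodes, if $k+s\le\ell-g$;*

*(c) with at most $44q$ scratch nodes, if $k,s\le q\le\ell/40$ for an integer $q$.*

*Proof.* (a) By [9, Theorem 4], every strongly connected graph on $n$ nodes contains a bi-tree whose two trees each have at least $n/6$ nodes. Let $C$ be a cycle through its root. Each tree has at least $n/6-\ell\ge n/10$ nodes off $C$. Delete leaves until exactly $k$ such nodes remain in the in-tree and $s$ in the out-tree. These are the sources and targets, and all scratch nodes lie on $C$.

(b) The branch of $C_1$ has at least $\ell-g$ inner nodes. Let $B$ be the path formed by the last $k$ of them, the trunk, and the first $s$ of them. Take these inner nodes as sources and targets, $r=u$, and $C=C_2$.

(c) Let $C=C_2$, and let $B$ be the subpath of $C_1$ with $40q$ nodes and middle edge $(u,u^+)$. Set aside $u$, $u^+$ and the neighbors of $u$ on $C_2$. Each half of $B$ still contains $8q$ nodes that are all on $C_2$ or all off it. Among these, choose greedily the sources in the first half and the targets in the second, no two being adjacent on $C_2$. This is possible because each of the at most $2q$ choices rules out at most three nodes.

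Take $r=u$ if the targets are off $C_2$, and $r=u^+$ otherwise. The intersection of $B$ and $C_2$ consists of at most two subpaths of the trunk, and $N\le2q$. There are thus at most $40q+4q$ scratch nodes. ∎

## V. Removing a fraction of the rank

**Proposition 2.** *For $1\le k\le n/6000$, we have $\mathcal F(k,O(n))\ne\emptyset$.*

We need two intermediate results. The first one turns a zero row that can be adjusted freely into a new dimension of the kernel. We write $e_i$ for the $i$-th unit vector.

**Lemma 8.** *Let $(a,b)$ be an edge of an even cycle. Let $Y(\eta)$ be an $n\times j$ matrix that depends smoothly on $\eta\in\mathbb R^j$ near zero and spans an element of $\mathcal K(j,T)$. Suppose that rows $a$ and $b$ of $Y(0)$ vanish, and that the derivative of row $a$ at $\eta=0$ is invertible. Then $Y(0)$ and $e_b$ span an element of $\mathcal K(j+1,T+1)$.*

*Proof.* Let the cycle have length $L$. Let $A_\varepsilon$ have unit diagonal, weight $\varepsilon^{1-L}$ on the edge $(a,b)$, weight $\varepsilon$ on the other edges of the cycle, and no other nonzero entry. Since $L$ is even, it has corank one. As $\varepsilon\to0$, its suitably normalized left and right null vectors satisfy $w_\varepsilon\to e_a$ and $\rho_\varepsilon\to e_b$.

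By the implicit function theorem, there is a continuous function $\eta(w)$, defined for $w$ near $e_a$, with $\eta(e_a)=0$ and $w'Y(\eta(w))=0$. Fix a small $\varepsilon$, and take $A\in\mathcal F(1,1)$ close to $A_\varepsilon$ by Lemma 4(c). If $w$ is its left null vector, the span of $Y(\eta(w))$ lies in $\operatorname{Im}A$. By Lemma 4(b), its preimage belongs to $\mathcal K(j+1,T+1)$. Letting $A\to A_\varepsilon$, the same holds for the preimage of the span of $Y(\eta(w_\varepsilon))$ under $A_\varepsilon$.

This preimage is spanned by $\rho_\varepsilon$ and by the solution of $A_\varepsilon Z=Y(\eta(w_\varepsilon))$ whose row $b$ is zero. Its other rows are $z_i=y_i$ off the cycle and $z_i=y_i-\varepsilon z_{i^-}$ on it, where $i^-$ is the predecessor of $i$. Hence $Z\to Y(0)$ as $\varepsilon\to0$, which proves the claim. ∎

The second result maintains a mirror symmetry that provides such a zero row every $O(1)$ moves.

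**Lemma 9.** *For $1\le k\le\ell/200$, we have $\mathcal F(k,O(k))\ne\emptyset$.*

*Proof.* Fix an even cycle $C_0$. We choose a path $Q$, a node $a\in C_0\setminus Q$, an *exit path* from the last node of $Q$ to $a$, and a *return path* from $a$ to the first node of $Q$. Neither of these two paths meets $Q$ elsewhere. We also choose a node $r\notin Q$ on the return path, a cycle $C$, and a set of *candidates* on $Q$. There are three cases.

1. Suppose $|C_0|\le\ell/4$. Take any $a\in C_0$, and set $r=a$ and $C=C_0$. Take shortest paths from $C_1$ to $a$ and from $a$ to $C_1$. Delete their endpoints from $C_1$, and let $Q$ be a longest remaining arc. The exit and return paths use these two paths and the rest of $C_1$. The candidates are the nodes of $Q\setminus C_0$.
2. Suppose $|C_0|>\ell/4$, and take an ear of $C_0$. If at least half of the nodes of $C_0$ lie off the corresponding trunk, let them form $Q$. Let $a=r$ be the first node of the trunk, and let $C$ consist of the trunk and the ear. The exit and return paths follow $C_0$. All nodes of $Q$ are candidates.
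3. Otherwise, let $a$ be the last node of that trunk and $Q$ the rest of it. The exit path is the edge from $Q$ to $a$. The return path is a branch with an inner node $r$, and $C$ consists of the trunk and the other branch. All nodes of $Q$ are candidates.

There are always at least $\ell/8-1\ge25k-1$ candidates, all on $C_0$ or all off it. Choose greedily $2k-1$ of them, avoiding the first node of $Q$, so that no edge of $C$ or $C_0$ joins two of them or joins one of them to $a$. Each choice rules out at most five nodes, so this is possible.

These nodes and $a$ are the $2k$ *registers*, ordered along $Q$ and the exit path. As before, we record rows with alternating signs along this path, so that sweeps add. When all other nodes hold zero, each of the following operations takes $O(1)$ moves.

- *Summation:* replace the rows of consecutive registers by their partial sums. This is a sweep followed by an erasure.
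- *Feedback:* copy the row of $a$, with either sign, to a register that holds zero, provided all earlier registers hold zero too.

For feedback, carry a copy of the row to $r$ by a sweep, and then to the register by another, erasing intermediate rows. To obtain the opposite sign, flip $C$ before and after the second part, marking the registers on $C$. In cases 1 and 2 a flip negates only $a=r$. In case 3 it negates all registers but not $r$. Either way, the two flips change only the sign of the new copy.

We show by induction on $j\le k$ that $\mathcal K(j,O(j))$ contains the span of a matrix whose last $2j$ registers hold
$$(-x_j,\dots,-x_1,\;x_1,\dots,x_j), \tag{3}$$
where the $x_i$ form a basis of $\mathbb R^j$ and all other rows vanish. For $j=1$, take a generic kernel from $\mathcal F(1,1)$, erase all rows except that of $a$, and use feedback.

Given (3) with $j<k$, scale each $x_i$ in the second half by $1+\eta_i$, and apply summation to all $2j$ registers. Call the result $Y(\eta)$. Node $a$ holds $\sum_i\eta_ix_i$. At $\eta=0$, the registers hold
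$$(c_j,\dots,c_2,c_1,c_2,\dots,c_j,\,0),\qquad c_i=-(x_i+\dots+x_j).$$
The successor $b$ of $a$ on $C_0$ is not a register, so Lemma 8 lets us append the column $e_b$.

Rotate $C_0$, and shift back the rows that came from registers other than $a$. This turns $e_b$ into $e_a$ and multiplies $Y(0)$ by a common sign, which does not affect the span. We may thus replace the zero at $a$ by a row $c_{j+1}$ such that $c_1,\dots,c_{j+1}$ form a basis of $\mathbb R^{j+1}$.

Let $s_i=c_1+\dots+c_i$. Place $c_{j+1}$ in front by feedback, and apply summation to the last $j+1$ registers. This gives
$$(c_{j+1},\dots,c_2,\;s_1,\dots,s_{j+1}).$$
Place $-s_{j+1}$ in front, and apply summation to the first $j+1$ registers in use. We obtain $(-s_{j+1},\dots,-s_1,s_1,\dots,s_{j+1})$. This is (3) for $j+1$, reached with $O(1)$ additional factors. ∎

*Proof of Proposition 2.* If $n<30\ell$, Lemma 9 suffices. Assume $n\ge30\ell$, and let $P$ be a longest path, with $d\ge\ell$ nodes. By Lemmas 4(c) and 9, $\mathcal F(k,O(\ell))\ne\emptyset$ for all $k\le k_1=\max(1,\lfloor\ell/200\rfloor)$.

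We first find an integer $k_2\le d$ with $k_2=\Omega(d)$ such that $\mathcal F(k,O(d))\ne\emptyset$ for all $k\le k_2$. If $d<4\ell$, take $k_2=k_1$.

Otherwise, cut $\lfloor d/(4\ell)\rfloor$ disjoint segments of $4\ell$ nodes from $P$. Take the $2\ell$-th node of each segment as its root. By strong connectivity, some path with no inner node on $P$ leads from a node of $P$ after the root to a node at or before it. This path closes a cycle $C$ through the root. Since $|C|\le\ell$, the cycle meets $P$ only within the segment, and avoids its first $\ell$ and last $\ell$ nodes. The cycles of different segments are disjoint. Indeed, a common node would give a path off $P$ from the later segment back to the earlier one, closing a cycle longer than $\ell$.

For $k\le k_1$, each segment is thus a filter of duration at most $2\ell$, with its first $k$ nodes as sources and its last $\ell$ nodes as targets. By Lemma 6(a), a set of $k_2=\ell\lfloor d/(4\ell)\rfloor$ nodes is $(k,O(\ell))$-free. Any positive integer up to $k_2$ is a sum of $O(d/\ell)$ positive integers not exceeding $k_1$. Repeated use of the composition rule proves the claim.

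Finally, let $k\le\min(k_2,n/10)$. Lemma 7(a) gives a filter with $k$ sources, $\lfloor n/10\rfloor$ targets and duration at most $2d$. Its targets form a $(k,O(d))$-free set. Using the composition rule $O(n/d)$ times, we reach any corank up to $n/10$ with $O(n)$ factors. ∎

## VI. Reaching rank one

We first reduce the rank to a constant or to a fraction of $g$.

**Proposition 3.** *If $n>36000$, then $\mathcal F(n-m,O(n))\ne\emptyset$ for some $m\le\max(g/12,\,36000)$.*

*Proof.* Let $q_0=\lfloor n/6000\rfloor$. Let $q(h)$ be the largest integer $q\in[0,q_0]$ such that, for all $1\le k,s\le q$, some filter has $k$ sources, $s$ targets and at most $h-q$ scratch nodes. This function is nondecreasing.

Set $h_0=n$ and $h_{i+1}=h_i-q(h_i)$, and stop at the first $J$ with $h_J\le\max(g/12,36000)$. We have $J=O(1)$, because each of the following successive stages takes $O(1)$ iterations.

- While $h>30\ell$, Lemma 7(a) gives $q(h)\ge\min(q_0,h-\ell)$. So $h$ drops by $\Omega(n)$ or becomes at most $\ell$.
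- While $60g<h\le30\ell$, we have $\ell>2g$, and Lemma 7(b) gives $q(h)\ge\min(q_0,\lfloor\ell/4\rfloor,h-g)$. So $h$ drops by $\Omega(\ell)$ or becomes at most $g$.
- While $\max(g/12,36000)<h\le60g$, we have $g>600$, and Lemma 7(c) gives $q(h)\ge\min(q_0,\lfloor g/540\rfloor)$. So $h$ drops by $\Omega(g)$.

We now show by induction that $\mathcal F(n-h_i,O(n))\ne\emptyset$ for $1\le i\le J$. The case $i=1$ follows from Proposition 2.

Given the claim for $i<J$, let $k=q(h_i)$. For each $j\le i$ we have $k\le q(h_j)$, so there is a filter with $k$ sources, $q(h_j)$ targets and at most $h_{j+1}$ scratch nodes. Proposition 2 and Lemma 6(a), with the filter for $j=0$, give a $(k,O(n))$-free set of $n-h_1$ nodes. Applying Lemma 6(b) for $j=1,\dots,i$ gives one of $n-h_{i+1}=(n-h_i)+k$ nodes. The composition rule completes the step. All constants remain absolute because $J=O(1)$. ∎

To finish, we join two products of rank $m$ so that a whole hyperplane of the image of the first is sent into the kernel of the second. This construction runs forward in time.

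**Proposition 4.** *If $\mathcal F(n-m,T)\ne\emptyset$ and $2\le m\le g/12$, then some product of $2T+O(n)$ admissible matrices has rank one.*

*Proof.* Consider the recursion (1)–(2) on a subpath of $C_1$. The root is $u$, the sources $X^-$ are the $m$ nodes before it, and the targets $X^+$ are the $m$ nodes after it. Thus $N=2m$. We regard $\sigma_0,\dots,\sigma_N$ as linear forms in the vector $x\in\mathbb R^m$ of initial source values.

*Step 1: replacing the negative coefficients.* Since $\sigma_0\ne0$, the equation $\sum_{t=0}^N\delta^t\sigma_t=0$ defines a hyperplane for small $\delta$. Let $H_\delta$ be a basis matrix for it, smooth in $\delta$. For $\delta>0$ and $1\le t\le N$, define
$$\psi_t=\begin{cases}\omega_{t-1}\sigma_t&\text{if }\omega_{t-1}>0,\\[2pt] |\omega_{t-1}|\,\delta^{-t}\sum_{s<t}\delta^s\sigma_s&\text{if }\omega_{t-1}<0.\end{cases}$$
Both expressions have nonnegative coefficients. On the hyperplane, the second equals $\omega_{t-1}(\sigma_t+\delta\sigma_{t+1}+\dots+\delta^{N-t}\sigma_N)$.

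Use $\psi_1,\dots,\psi_N$ as the successive root values in (2), and let $\Phi(\delta,\beta)$ map $x$ to the final values of the targets. The matrix $\Phi(\delta,\beta)H_\delta$ extends smoothly to $\delta=0$. There Lemma 5(b) applies to the sequence $\sigma_{t+1}H_0$, since the rows $\lambda_j\xi_jH_0$ span $\mathbb R^{m-1}$. By the implicit function theorem, we can fix $\delta>0$ and $\beta^*>0$ such that
$$\beta\mapsto\Phi(\delta,\beta)H_\delta\quad\text{vanishes at }\beta^*\text{ with surjective derivative.} \tag{4}$$

*Step 2: computing $\Phi$ in $O(n)$ steps.* For now we allow zero diagonals. At each step, a node may then take any nonnegative combination of its own value and those of its in-neighbors.

First erase all values outside $X^-$. Choose the origin of time so that the source at distance $e$ before $u$ performs round $t$ of (1) at time $5t-e$. Node $u$ then holds $\sigma_t$ at time $5t$, for $0\le t\le N$. Node $u^+$ accumulates these values, and holds $\sum_{s<t}\delta^s\sigma_s$ from time $5t-4$ to time $5t$. All these tasks end by time $5N=10m$.

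Each $\psi_t$ travels as a packet, crossing one edge per step. Choose $\theta\in\{1,2,3,4\}$ not congruent modulo 5 to any of $\ell$, $-g$ and $\ell-g$. For a node of $C_1$ or $C_2$, let $p_1\in\{1,\dots,\ell\}$ or $p_2\in\{1,\dots,g\}$ be its position after $u$ on that cycle. On the trunk, $p_1-p_2=\ell-g$.

- If $\omega_{t-1}>0$, the packet is read from $u$ at time $5t$, and goes around $C_2$ and then $C_1$. It visits nodes at times $5t+p_2$ and $5t+g+p_1$.
- If $\omega_{t-1}<0$, the packet is read from $u^+$ at time $5t-\theta+1$, finishes the tour of $C_1$, and then goes around $C_2$. It visits nodes at times $5t-\theta+p_1$, for $p_1\ge2$, and $5t-\theta+\ell+p_2$.

Two packets of the same kind never meet, because the two visits of a packet to one node are $\ell$ or $g$ steps apart, and both numbers exceed $5N$. Packets of different kinds could meet only if $\theta$ were congruent to $0$, $\ell$, $-g$ or $\ell-g$. No packet enters a source, $u$ or $u^+$ before time $g-m>10m$, so the earlier tasks are undisturbed.

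The packets end their journeys at $u$ after time $\ell+g$, in the order $\psi_1,\dots,\psi_N$. Their last visit to a target occurs by time $10m+\ell+m<\ell+g$. Reset the targets to zero at time $\ell+g$. The target at distance $e$ from $u$ then performs its update (2) exactly $e$ steps after each packet ends its journey. At the end, erase all values outside $X^+$.

This takes $O(\ell)$ steps. Let $R(\beta,\varepsilon)$ be the product of the corresponding matrices after $\varepsilon I$ is added to each of them. The factors are admissible for $\varepsilon>0$. The matrix $R(\beta,0)$ has the block $\Phi(\delta,\beta)$ in rows $X^+$ and columns $X^-$, and is zero elsewhere.

*Step 3: restoring the positive diagonals.* Take $M_1,M_2\in\mathcal F(n-m,T)$ such that $\operatorname{Im}M_1$ and $\ker M_2$ are generic. There is an $n\times(m-1)$ matrix $Y$ with columns in $\operatorname{Im}M_1$ and $Y_{X^-}=H_\delta$. There is also an $m\times n$ matrix $L$ with kernel $\ker M_2$ whose columns at $X^+$ form the identity. Hence
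$$L\,R(\beta,0)\,Y=\Phi(\delta,\beta)H_\delta .$$
By (4) and the implicit function theorem, $L\,R(\beta,\varepsilon)\,Y=0$ for some $\varepsilon>0$ and $\beta>0$. So $M_2R(\beta,\varepsilon)$ annihilates a hyperplane of $\operatorname{Im}M_1$. The product $M_2R(\beta,\varepsilon)M_1$ has rank at most one, and it is nonzero because its diagonal is positive. ∎

*Proof of Theorem 1.* It remains to show that condition 2 implies condition 3. By Lemma 1, we need a rank-one product of $O(n)$ admissible matrices. If $n\le36000$, apply Lemma 3 to the identity. Otherwise, take $m$ from Proposition 3. Apply Lemma 3 if $m\le36000$, and Proposition 4 if not. ∎

## VII. Conclusions and open questions

On every graph where stochastic matrices with positive diagonals can reach consensus in finite time, they can reach any prescribed positive weighted average in $O(n)$ steps. The worst case over these graphs is $\Theta(n)$. By Proposition 1, the order is also optimal on each such graph whose even cycles can be met by a bounded number of nodes. Even cycles can be detected in polynomial time [12], [13], so feasibility can be decided in polynomial time as well.

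Our proof establishes existence. Its constant is very large, and its limiting arguments may produce very small diagonal entries, so it does not give a numerically robust protocol. The best constant is unknown, as is the time needed when the diagonal entries must exceed a fixed positive number. Our matrices also need not preserve the average at intermediate steps, and we do not know whether the linear bound survives if each of them must be doubly stochastic.
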